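# Truthful Auctions over Noisy Channels: Incentives Are Free without Feedback and Can Be Costly with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder who reaches the auctioneer through a noisy channel can misstate its value, and it can also abandon the prescribed error-correcting code. We study sealed-bid second price auctions in which following the code is a dominant strategy, exactly, at finite block length, and for every attitude to risk. Without feedback, we prove that this requirement costs nothing asymptotically: on every discrete memoryless channel, truthful auctions attain the capacity and the reliability function of the channel. Matters change when each bidder receives noiseless feedback of its own channel outputs. On the binary symmetric channel, we give a truthful posterior matching auction at every rate below capacity, and we prove that the best error exponent is exactly half the sphere-packing exponent. Above the critical rate, feedback therefore halves the reliability. We also construct channels of arbitrarily large capacity on which feedback rules out exponentially small error at rates above roughly one bit per use. Our constructions apply in particular to bidders who maximize expected payoff. Our two impossibility results use truthfulness for all risk attitudes.

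## I. Introduction

In a secondary spectrum market, users submit bids to a clearing authority (CA) over control channels that are narrow and unreliable. Palguna, Love and Pollak [1] proposed auctions for this setting in which each user sends one bit per round through a binary symmetric channel (BSC) with noiseless feedback. Their encoder is the posterior matching scheme of [2], [3]. They analyze its convergence for non-strategic users. For strategic users, they infer from simulations that truthful behavior becomes dominant as the number of rounds grows.

Exact truthfulness is harder to obtain, because the encoder belongs to the bidder. A user whose value clearly exceeds the price has no interest in the low-order digits of its bid. It would rather spend its transmissions on making sure that it wins. With feedback, it can also adapt its deviation to the noise.

Several related problems have been studied. Blumrosen, Nisan and Segal [4] showed that with a bounded number of *noiseless* bits, welfare-optimal single-item auctions can be implemented in dominant strategies. Hernández and von Stengel [5] ask when a channel code is an equilibrium for a sender and a receiver who both want correct decoding. Vora and Kulkarni [6] study zero-error information extraction from a strategic sender without payments. Pourbabaee and Echenique [7] study mechanisms in which each agent reports one noisy bit. To our knowledge, none of the earlier work gives a coding theorem for exactly truthful auctions.

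We prove such theorems for auctions that allocate once, after $n$ rounds, and in which no user observes anything about the others. Truthfulness is meant in the sense of first-order stochastic dominance [8]. Section II gives the model, and the remaining sections contain the following results.

**Open-loop auctions:** On any discrete memoryless channel without feedback, any sequence of codes with positive rate and exponentially small error can be converted into truthful auctions with the same rate and exponent (Theorem 1, Section III).

**Closed-loop auctions:** On the BSC with feedback, posterior matching with a suitable design parameter becomes exactly truthful when the winning probability is computed from two betting processes. This works at every rate below capacity (Section IV).

**Loss in rate due to feedback:** There are channels of arbitrarily large capacity on which truthful auctions with feedback have error exponent zero at all rates above roughly one bit per use (Theorem 2, Section V-B).

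**Loss in reliability due to feedback:** On the BSC with feedback, the optimal exponent of truthful auctions is half the sphere-packing exponent at every positive rate below capacity (Theorem 3, Section V-C).

## II. System set-up and auction scheme outline

### A. Definitions and preliminaries

A fixed number $N\ge2$ of users have private values in $[0,1]$. Each user makes $n$ uses of its own independent copy of a discrete memoryless channel $W$. The channel has finite alphabets $\mathcal X,\mathcal Y$ and capacity $C>0$. The output law for input $x$ is the row $W_x$. We merge inputs with equal rows and let $K$ be the convex hull of the rows. Logarithms are natural.

In an *open-loop* auction, a strategy is an input word. In a *closed-loop* auction, a strategy chooses each input as a function of that user's past channel outputs. Randomized strategies are mixtures of these.

An auction prescribes a deterministic strategy for each user and value. It also specifies a randomized map from the $N$ received words to an allocation and real payments. The payoff of a user with value $v$ and payment $P$ is $vI_{\rm win}-P$.

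The auction is **truthful** if the prescribed strategy maximizes $\mathbf P\{\text{payoff}\in J\}$ for every upper half-line $J$. This must hold for every user, every value and all strategies of the other users. Equivalently, the prescribed strategy maximizes the expectation of every nondecreasing function of the payoff. The ordinary second price auction has this property.

A single-unit auction is **$(\delta,\varepsilon)$-accurate** if, for every value profile, prescribed play gives all of the following with probability at least $1-\varepsilon$:

- The unit goes to a user whose value is within $\delta$ of the highest value.
- That user pays within $\delta$ of the second highest value.
- Every other user pays within $\delta$ of zero.

A sequence of auctions achieves rate $R$ and exponent $E$ if $\delta_n\le e^{-nR+o(n)}$ and $\varepsilon_n\le e^{-nE+o(n)}$. Let $E_{\rm op}(R)$ and $E_{\rm cl}(R)$ be the suprema of the exponents achieved at rate $R$ by truthful open-loop and closed-loop auctions.

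The ordinary reliability function $E(R)$ is the corresponding supremum for block codes without feedback, with at least $e^{nR-o(n)}$ messages and maximal error probability. It is positive for $R<C$ [9].

For the BSC with crossover probability $p\in(0,1/2)$, put
$$C_s=\log2+s\log s+(1-s)\log(1-s),$$
and let $D(\cdot\|\cdot)$ denote relative entropy. The sphere-packing exponent is
$$E_{\rm sp}(R)=D(s\|p),\qquad\text{where } s\in(p,1/2)\text{ solves } C_s=R .$$
Between the critical rate and capacity, $E(R)=E_{\rm sp}(R)$ [9].

### B. Auction scheme outline

Both of our schemes quantize a value $v$ to the *level* $k=\min\{\lfloor Mv\rfloor,M-1\}$. Both are built from the following single-user object.

A **truthful code** with $M$ levels and error $\varepsilon$ consists of strategies $\sigma_0,\dots,\sigma_{M-1}$ and *price tests* $q_1,\dots,q_{M-1}:\mathcal Y^n\to[0,1]$. We set $q_0=1$ and $q_M=0$, and write $\mathbf E_k$ for expectation under $\sigma_k$. Two properties are required.

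- **(T)** Among all strategies, $\sigma_k$ maximizes $\mathbf E q_j$ if $k\ge j$ and minimizes it if $k<j$.
- **(A)** $\mathbf E_k[1-q_j]\le\varepsilon$ for each $j\le k$, and $\mathbf E_k\max_{j>k}q_j\le\varepsilon$.

One may think of $q_j(y)$ as the probability of selling at price $j/M$ after receiving $y$. It need not be monotone in $j$, so some care is needed to avoid selling the same spectrum twice.

The next proposition handles this in a setting that also allows several winners, for example the independent sets of an interference graph. Consider a family of feasible winner sets that contains all singletons and is closed under taking subsets. A *reference auction* maps level vectors to feasible sets, in such a way that a winner who raises its level still wins. Let $j_i$ be the least level at which user $i$ wins, given the other levels, with $j_i=M$ if there is none. A winner pays $j_i/M$, and losers pay nothing.

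**Proposition 1.** *Given a reference auction and a truthful code with error $\varepsilon$, there is a truthful auction that, for every value profile, produces the reference outcome with probability at least $1-6N\varepsilon$.*

*Proof.* A user at level $k$ is told to follow $\sigma_k$. From the word $y_i$ received from user $i$, the CA computes
$$\hat k_i=\max\{j:q_j(y_i)\ge1/2\},\qquad e_i=\max_{j>\hat k_i}q_j(y_i).$$
It runs the reference auction on $(\hat k_i)$, obtaining a set $S$ and levels $j_i$. It then raises a flag for each user $i$ independently with probability $e_i$. A user is *eligible* if no other user's flag is raised. Using further independent coins, the CA allocates as follows.

- An eligible $i\in S$ wins with probability $q_{j_i}(y_i)$.
- An eligible $i\notin S$ whose own flag is raised wins with probability $q_{j_i}(y_i)/e_i$. This is at most one, because $j_i>\hat k_i$.

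Nobody else wins. Winners pay $j_i/M$, and losers pay nothing. If a user outside $S$ wins, no other user is eligible, so the outcome is always feasible.

Given all the received words, user $i$ wins with probability
$$q_{j_i}(y_i)\prod_{l\ne i}(1-e_l).$$
Condition on the other users' words, which user $i$ can neither observe nor influence. This fixes $j_i$ and the product. The payoff is $v_i-j_i/M$ on winning and zero otherwise. If $j_i\in\{0,M\}$, the user's strategy has no effect. Otherwise, $v_i\ge j_i/M$ exactly when $k_i\ge j_i$, and (T) gives truthfulness.

By (A) and Markov's inequality, $\mathbf P\{\hat k_i\ne k_i\}\le4\varepsilon$. The probability that $\hat k_i=k_i$ and flag $i$ is raised is at most $\varepsilon$. The probability that all levels are decoded correctly and a given reference winner's coin fails is at most $\varepsilon$. A union bound completes the proof. ∎

If the reference auction awards one unit to the highest level, with ties broken by index, the resulting auction is $(1/M,6N\varepsilon)$-accurate.

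## III. Open-loop auction scheme

We start with an ordinary code having at least $e^{nR-o(n)}$ words, where $R>0$. Let its decoding regions be $\Omega_c$, and let its maximal error be at most $\varepsilon_*=e^{-nE}$, where $E>0$.

The probability of $\Omega_c$ is affine in the row used at each position. We may therefore assume that every letter of every codeword is a vertex of $K$.

### A. Selecting the codewords

We first find a statistic whose mean drops when even one letter of a codeword is changed. The proof uses doubly exponential concentration, as in Ahlswede's elimination technique [10]. Put $\tau=n^{2/3}$.

**Lemma 1.** *For large $n$, there are a subcode $\mathcal C$ with at least $e^{nR-o(n)}$ words and a function $w_0:\mathcal Y^n\to[0,1]$ such that*
$$\mathbf E_xw_0\ge\frac12-\frac1{8\tau}\quad(x\in\mathcal C),\qquad \mathbf E_xw_0\le\frac12-\frac1{4\tau}\quad(x\in\mathcal X^n\setminus\mathcal C).$$

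*Proof.* For each vertex $W_a$, choose $g_a:\mathcal Y\to\mathbb R$ with mean $0$ under $W_a$ and mean at most $-1$ under every other row. Let $\ell_c(y)=\sum_t g_{c_t}(y_t)$.

Under input $x$, the mean of $\ell_c$ is at most minus the Hamming distance from $x$ to $c$. By Hoeffding's inequality, $\ell_c$ differs from its mean by more than $\tau/2$ with probability at most $\xi=e^{-\Omega(n^{1/3})}$, uniformly in $x$ and $c$.

Let $\chi(z)$ be $\frac12+\frac z{2\tau}$ clipped to $[0,1]$, and put $a_c(x)=\mathbf E_x[\chi(\ell_c)I_{\Omega_c}]$. Since $\chi$ is nondecreasing and $|\ell_c|=O(n)$,
$$a_c(c)\ge\tfrac12-O(n\xi)-\varepsilon_*,\qquad a_c(x)\le\tfrac12-\tfrac1{2\tau}+O(n\xi)\quad(x\ne c).\tag{1}$$
Also $\sum_c a_c(x)\le1$. If $c$ is *far* from $x$, meaning at distance more than $2\tau$, then $a_c(x)\le\xi$.

Greedily select codewords at mutual distance more than $4\tau$. This retains a fraction $e^{-o(n)}$ of the code. Then keep each selected word independently with probability $1/n$.

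For fixed $x$, the sum of $a_c(x)$ over the kept far words has mean at most $1/n$. The squares of its possible terms add up to at most $\xi$. By Hoeffding's inequality, it exceeds $2/n$ with probability at most $\exp(-2/(n^2\xi))$. Hence some choice $\mathcal C$ has at least half its expected size and keeps this sum at most $2/n$ for all $|\mathcal X|^n$ inputs.

Set $w_0=\sum_{c\in\mathcal C}\chi(\ell_c)I_{\Omega_c}$. For every $x$, at most one word of $\mathcal C$ is not far from $x$. Both claims now follow from (1). ∎

### B. Price tests and asymptotic optimality

**Theorem 1.** *For every discrete memoryless channel and every $0<R<C$,*
$$E_{\rm op}(R)=E(R).$$

*Proof.* Write $\mathcal C=\{c_0,\dots,c_{M-1}\}$, and let $\sigma_k$ send $c_k$. Define $d(y)=k$ on $\Omega_{c_k}$, and $d(y)=0$ outside these regions. For large $n$, put
$$\gamma=16\tau\varepsilon_*<1,\qquad w=1-\gamma+\gamma w_0,\qquad \lambda=1-\gamma+\gamma\Big(\frac12-\frac1{4\tau}\Big).$$
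Let $\mu_x(l)=\mathbf E_x[wI_{d=l}]$. By Lemma 1, the nonnegative vector $\mu_x$ has total mass at most $\lambda$ if $x\notin\mathcal C$, and at least $\lambda+2\varepsilon_*$ if $x\in\mathcal C$.

We remove the bias caused by decoding errors by inverting a confusion matrix, as in randomized response [11]. Let $\Gamma$ be the matrix with rows $\mu_{c_k}$. The off-diagonal entries of each row sum to at most $\varepsilon_*$, so the diagonal entry exceeds their sum by at least $\lambda$. Considering a coordinate of $z$ of largest modulus gives $\|\Gamma z\|_\infty\ge\lambda\|z\|_\infty$ for all $z$.

Let $\mathrm{sg}_j(k)$ equal $1$ for $k\ge j$ and $-1$ otherwise. Put
$$z_j=\Gamma^{-1}\mathrm{sg}_j,\qquad q_j(y)=\tfrac12\big(1+\lambda\,w(y)\,z_j(d(y))\big).$$
Since $\|z_j\|_\infty\le1/\lambda$, we have $q_j\in[0,1]$. Moreover,
$$\mathbf E_xq_j=\tfrac12(1+\lambda\,\mu_x\cdot z_j).$$
The inner product equals $\mathrm{sg}_j(k)$ when $x=c_k$, and it lies in $[-1,1]$ when $x\notin\mathcal C$. This proves (T).

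For $j\le k$, we have $\mathbf E_k[1-q_j]=(1-\lambda)/2\le\gamma$. The absolute row sums of $\Gamma-I$ are at most $\gamma+2\varepsilon_*\le2\gamma$, so $\lambda\|z_j-\mathrm{sg}_j\|_\infty\le2\gamma$. Thus $d(y)=k$ implies $q_j(y)\le2\gamma$ for all $j>k$. Hence (A) holds with error $3\gamma=e^{-nE+o(n)}$, and Proposition 1 gives $E_{\rm op}(R)\ge E(R)$.

Conversely, take a $(\delta,\varepsilon)$-accurate open-loop auction and the profiles $(1,v,0,\dots,0)$, with $v$ a multiple of $3\delta$. A receiver who sees user 2's output can simulate the rest of the auction and read $v$ from the winner's payment, with error at most $\varepsilon$. Fixing the receiver's randomness and discarding half of the messages gives a code with $\Omega(1/\delta)$ words and maximal error at most $2\varepsilon$. Hence $E_{\rm op}(R)\le E(R)$. ∎

## IV. Closed-loop auction scheme: Matched auction with betting

In this section, $W$ is the BSC with crossover probability $p$, and $\bar p=1-p$.

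### A. Posterior update step

Fix a rational $s\in(p,1/2)$ with odd denominator. Let $V$ be the BSC with crossover probability $s$, and let $M=\lfloor e^{nC_s}\rfloor$. We run Horstein's scheme [2] as though the channel were $V$. The use of a pessimistic crossover probability goes back at least to Burnashev and Zigangirov [12]. See [13], [14] for related search procedures.

Let $f_0=1$ on $[0,1]$, let $m_t$ be the median of the density $f_{t-1}$, and put
$$x_t(u)=I_{u\ge m_t},\qquad f_t(u)=2V_{x_t(u)}(y_t)f_{t-1}(u).$$
Level $k$ has the message point $u_k=(k+\frac12)/M$, and $\sigma_k$ sends $x_t(u_k)$ in round $t$.

For each point $u$, define
$$\alpha_t(u)=\prod_{i\le t:\ m_i\le u}\frac{V_1(y_i)}{W_1(y_i)},\qquad \beta_t(u)=\prod_{i\le t:\ m_i>u}\frac{V_0(y_i)}{W_0(y_i)}.$$
These are the fortunes of two gamblers. The first bets on the answer "lower" whenever $m_i\le u$. The second bets on the answer "higher" whenever $m_i>u$. Betting scores have been used to align incentives in a different problem by Bates et al. [15].

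For $1\le j<M$, let $\alpha_t^j$ and $\beta_t^j$ be the averages of these functions over $(u_{j-1},u_j)$. We claim that, for every received word,
$$\max\{\alpha_n^j,\beta_n^j\}\ge e^{nD(s\|p)/2}.\tag{2}$$

To see this, define $\rho>0$ by $((1-s)/s)^{1+\rho}=\bar p/p$. Then $(V_x(y)/W_x(y))(2V_x(y))^\rho$ does not depend on $x$ or $y$. Averaging its logarithm under $V_x$ shows that it equals $e^{D(s\|p)+\rho C_s}$. Therefore
$$\alpha_n(u)\beta_n(u)f_n(u)^\rho=e^{n(D(s\|p)+\rho C_s)}\quad\text{for all }u.$$
The average of $f_n$ over $(u_{j-1},u_j)$ is at most $M$. Hölder's inequality with weights $\frac1{2+\rho},\frac1{2+\rho},\frac\rho{2+\rho}$ gives
$$\alpha_n^j\beta_n^jM^\rho\ge e^{n(D(s\|p)+\rho C_s)},$$
and (2) follows.

### B. Price tests

We now limit the bets so that the two fortunes add up to exactly one at the end of every path. They then serve as the probabilities of losing and winning. Put $\varepsilon_0=4e^{-nD(s\|p)/2}$, and take $n\ge2$ large enough that $\varepsilon_0<1/2$.

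**Lemma 2.** *There are price tests satisfying (T) such that, for $1\le j<M$,*
$$\mathbf E_k[1-q_j]=\varepsilon_0\quad(k\ge j),\qquad q_j\le\frac{n\varepsilon_0}{p}\max_{0\le t\le n}\beta_t^j .$$

*Proof.* Fix $j$. We construct nonnegative processes $a_t,b_t$ with $a_t+b_t\le1$ and $a_0=b_0=\varepsilon_0$. The state is *closed* if the sum is one, and then it never changes again. Otherwise it is *open*. In open states we maintain $a_t\le1-1/n$.

Consider an open state $(a,b)$. Let $K_\alpha(y)$ and $K_\beta(y)$ be the factors by which the next output $y$ multiplies $\alpha^j$ and $\beta^j$. They satisfy
$$K_\alpha(0),K_\beta(1)\in[1,1/p],\qquad pK_\alpha(0)+\bar pK_\alpha(1)=pK_\beta(1)+\bar pK_\beta(0)=1.$$
Set $b^*=bK_\beta(1)$ and
$$a^*=\begin{cases}aK_\alpha(0)&\text{if }aK_\alpha(0)\ge1,\\ \min\{aK_\alpha(0),\,1-1/n\}&\text{otherwise.}\end{cases}$$
The state $(a^{(y)},b^{(y)})$ following output $y$ is defined by
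$$pa^{(0)}+\bar pa^{(1)}=a,\qquad pb^{(1)}+\bar pb^{(0)}=b,\tag{3}$$
$$a^{(0)}=\min\{a^*,1-b^{(0)}\},\qquad b^{(1)}=\min\{b^*,1-a^{(1)}\}.\tag{4}$$
Substituting (3) into (4) gives a fixed-point equation for $(a^{(0)},b^{(1)})$. The map sends $[a,a^*]\times[b,b^*]$ into itself and contracts the maximum norm by $p/\bar p$, so there is a unique solution in this rectangle. It satisfies
$$aK_\alpha(1)\le a^{(1)}\le a\le a^{(0)},\qquad bK_\beta(0)\le b^{(0)}\le b\le b^{(1)},\qquad a^{(y)}+b^{(y)}\le1 .$$

*Every path closes.* If the state stays open after output 0, then $a^{(0)}=a^*<1$. In that case $(1-1/n)aK_\alpha(0)\le a^{(0)}\le1-1/n$. If the state stays open after output 1, then $b^{(1)}=bK_\beta(1)$ and $a^{(1)}\le a$. The bound on $a$ is thus maintained. A path still open at time $n$ would have
$$a_n\ge(1-1/n)^n\varepsilon_0\alpha_n^j\ge\varepsilon_0\alpha_n^j/4,\qquad b_n\ge\varepsilon_0\beta_n^j.$$
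By (2), one of these is at least one, which is a contradiction. We may therefore define $q_j=b_n=1-a_n$.

*Property (T).* By (3), the conditional mean of $a$ is unchanged under input 1 and does not decrease under input 0. Every strategy thus has $\mathbf Ea_n\ge\varepsilon_0$.

If $k\ge j$ and $\sigma_k$ sends 0, then $m_t>u_j$. In that case $K_\alpha\equiv1$, and $a$ does not move. Hence $\mathbf E_ka_n=\varepsilon_0$, and $\sigma_k$ maximizes $\mathbf Eq_j$.

Likewise, every strategy has $\mathbf Eb_n\ge\varepsilon_0$. If $k<j$ and $\sigma_k$ sends 1, then $m_t\le u_{j-1}$, and $b$ does not move. Hence $\sigma_k$ minimizes $\mathbf Eq_j$.

*The upper bound.* The bound is trivial unless $\varepsilon_0\beta_t^j\le p/n$ for all $t$. In that case, an open state with $b=\varepsilon_0\beta_t^j$ has $b^*\le1/n\le1-a^{(1)}$, so (4) does not limit the bet. By induction, $b_t=\varepsilon_0\beta_t^j$ up to and including the closing time. ∎

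### C. Error probability

Property (A) requires control of exponentially many price tests at once. The following maximal inequality provides it.

**Lemma 3.** *Uniformly in $k$,*
$$\mathbf E_k\Big[\max_{0\le t\le n}\ \sup_{u_k<u<1}\beta_t(u)\Big]\le e^{o(n)}.$$

The proof is given in Appendix A.

**Proposition 2.** *On the BSC, $E_{\rm cl}(R)\ge\frac12E_{\rm sp}(R)$ for $0<R<C$.*

*Proof.* Lemmas 2 and 3 give a truthful code with $\lfloor e^{nC_s}\rfloor$ levels and error $e^{-nD(s\|p)/2+o(n)}$. Apply Proposition 1. Rationals with odd denominator are dense, so $C_s$ can be taken above $R$ and arbitrarily close to it. ∎

## V. Comparison of open-loop and closed-loop schemes

Throughout this section, all transition probabilities of $W$ are positive. We consider any sequence of truthful, $(\delta,\varepsilon)$-accurate closed-loop auctions of rate $R>0$. We may assume $\delta>0$. No form is imposed on the encoders or the payments.

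### A. A consequence of truthfulness

Let $M=\lfloor1/(6\delta)\rfloor$, and consider the possible values $v_i=6\delta i$, $1\le i\le M$, of user 1. Fix an output history $h$ of that user.

Let $\Phi_j^-(h)$ be the smallest face of $K$ containing the rows prescribed at $h$ for $v_1,\dots,v_j$. Define $\Phi_j^+(h)$ in the same way from $v_{j+1},\dots,v_M$. A function $A$ of histories is *excessive for a law $P$ at $h$* if
$$\sum_yP(y)A(hy)\le A(h).$$

**Lemma 4.** *For each $1\le j<M$, there are nonnegative functions $A,B$ of histories with the following properties.*

1. *At the empty history, both are $O(n\varepsilon)$, with a constant depending only on $W$.*
2. *At every complete history, $A+B\ge1$.*
3. *At each incomplete history $h$, $A$ is excessive for every law in $\Phi_j^+(h)$, and $B$ is excessive for every law in $\Phi_j^-(h)$.*

*Proof.* Let user 2 follow its prescribed strategy for $r=v_j+3\delta$, and let users $3,\dots,N$ follow theirs for value zero. For an event $H$ about the outcome, let $U_H(h)$ be the largest conditional probability of $H$ that user 1 can obtain from history $h$. Every $U_H$ is excessive for all laws in $K$.

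Every history has positive probability under every strategy. Consequently, a strategy that maximizes $\mathbf P(H)$ attains $U_H(h)$ from every $h$.

Let $P$ be user 1's payment, and define
$$H^+=\{\text{win},\ |P-r|\le\delta\},\qquad H^-=\{\text{lose},\ |P|\le\delta\},\qquad G=\{rI_{\rm win}-P>\delta\}.$$
Accuracy gives $U_{H^\pm}(\emptyset)\ge1-\varepsilon$. Accuracy and truthfulness for value $r$ give $U_G(\emptyset)\le\varepsilon$.

For a value $v\ge r+3\delta$, let $H=\{vI_{\rm win}-P\ge v-r-\delta\}$. Then $H^+\subseteq H\subseteq H^+\cup G$, so
$$U_{H^+}\le U_H\le U_{H^+}+U_G.$$
The prescribed strategy for $v$ maximizes $\mathbf P(H)$. If it sends $x$ at $h$, it follows that
$$\sum_yW_x(y)U_{H^+}(hy)\ge U_H(h)-U_G(h)\ge U_{H^+}(h)-U_G(h).$$

The affine function $\Delta(Q)=U_{H^+}(h)-\sum_yQ(y)U_{H^+}(hy)$ is therefore nonnegative on $K$ and at most $U_G(h)$ on the rows that generate $\Phi_j^+(h)$.

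The average of these distinct rows lies in the relative interior of that face. For each $Q$ in the face, the average can thus be written as $\lambda Q+(1-\lambda)Q'$ with $Q'\in K$. There are finitely many sets of rows, so $\lambda>0$ can be chosen to depend only on $W$. Hence $\Delta(Q)\le U_G(h)/\lambda$, and
$$A(h)=1-U_{H^+}(h)+(n-|h|)\,U_G(h)/\lambda$$
has the required excessivity.

For $v\le r-3\delta$, the event $\{vI_{\rm win}-P\ge-\delta\}$ lies between $H^-$ and $H^-\cup G$. The same argument gives $B$, with $H^-$ in place of $H^+$. Property 1 is immediate. Property 2 holds because $H^+$ and $H^-$ are disjoint. ∎

Say that $h$ *exposes* $j$ if $\Phi_j^-(h)\ne\Phi_{j+1}^-(h)$. These faces increase with $j$, and each strict inclusion raises the dimension. Thus the proper prefixes of a received word expose at most $n|\mathcal Y|$ indices in total.

**Lemma 5.** *Let $R'<R$, let $P_1,\dots,P_{M-1}$ be laws on $\mathcal Y^n$, and let $\mathcal Q$ be a family of $e^{o(n)}$ laws on $\mathcal Y^n$. Suppose that, uniformly in $j$, with $P_j$-probability $1-o(1)$,*
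$$P_j(y)\le e^{nR'+n^{3/4}}\max_{Q\in\mathcal Q}Q(y).\tag{5}$$
*Then for some $j$, the $P_j$-probability that $j$ is ever exposed is $o(1)$.*

*Proof.* Sum over $j$ the $P_j$-probability that $j$ is exposed and (5) holds. The sum is at most $n|\mathcal Y|\,|\mathcal Q|\,e^{nR'+n^{3/4}}=o(M)$. ∎

### B. Loss in rate

Let $\eta(W)$ be the largest value of $D(W_x\|W_{x'})$ over pairs of rows that lie in a common proper face of $K$.

**Theorem 2.** *If $W$ has positive entries and $R>\log2+\eta(W)$, then truthful closed-loop auctions of rate $R$ have $\varepsilon_n=\Omega(1/n)$. Moreover, for all $C_0,\eta_0>0$, there is a channel with positive entries, capacity at least $C_0$, and $\eta(W)\le\eta_0$. On that channel,*
$$E_{\rm cl}(R)=0<E_{\rm op}(R)\qquad\text{for }\ \log2+\eta_0<R<C_0 .$$

*Proof.* Define $P_j$ by drawing the output after history $h$ from the row prescribed at $h$ for the following value:

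- $v_1$, if $h$ exposes $j$;
- $v_M$, if $\Phi_j^-(h)=K$;
- $v_{j+1}$, in the remaining case.

In the last two cases, the row belongs to both $\Phi_j^-(h)$ and $\Phi_j^+(h)$. In the last case, it also shares a proper face with the row of $v_1$.

Let $Q$ draw each output from the average of the rows of $v_1$ and $v_M$. Under $P_j$, the increments of $\log(P_j/Q)$ are bounded and have conditional mean at most $R'=\log2+\eta(W)$. Chebyshev's inequality for martingales gives (5). By Lemma 5, some $j$ is never exposed with $P_j$-probability $1-o(1)$.

By Lemma 4, the process $A+B$, stopped at the first history that exposes $j$, is a $P_j$-supermartingale. It starts at $O(n\varepsilon)$ and ends at one or more unless it is stopped. Hence $n\varepsilon=\Omega(1)$.

For the example, take $L$ outputs and the set of probability vectors
$$\mathcal S=\Big\{P:\ \prod_yP(y)\ge\kappa\Big\}.$$
For large $L$ and small $\kappa>0$, this is a compact, strictly convex set. It contains $L$ near point masses that form a channel of capacity at least $C_0$. Let the rows of $W$ be a finite $\zeta$-net of $\mathcal S$ that includes these $L$ laws.

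Every boundary point of $K$ lies within $\zeta$ of the boundary of $\mathcal S$. This applies in particular to the midpoint of two rows in a common proper face. By strict convexity and compactness, the largest distance between two such rows tends to zero with $\zeta$. All entries are at least $\kappa$, so $\eta(W)\to0$. Finally, $E_{\rm op}(R)>0$ by Theorem 1. ∎

### C. Loss in reliability on the BSC

On the BSC, $K$ is the segment between $W_0$ and $W_1$. We need test channels that trade one gambler's gain against the other's.

**Lemma 6.** *Let $s\in(p,1/2)$ and $\theta\in(0,1)$. There are laws $V_0^\theta,V_1^\theta,Q^\theta\in K$ such that*
$$\theta D(V_1^\theta\|W_1)\le\tfrac12D(s\|p),\qquad(1-\theta)D(V_0^\theta\|W_0)\le\tfrac12D(s\|p),$$
*and $D(V_x^\theta\|Q^\theta)\le C_s$ for $x=0,1$.*

The proof is given in Appendix B.

**Theorem 3.** *On the BSC with crossover probability $0<p<1/2$, for every $0<R<C$,*
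$$E_{\rm cl}(R)=\tfrac12E_{\rm sp}(R).$$
*In particular, $E_{\rm cl}(R)=\frac12E_{\rm op}(R)$ between the critical rate and capacity.*

*Proof.* By Proposition 2 and Theorem 1, only the upper bound remains. Fix $s\in(p,1/2)$ with $C_s<R$, and write $D_s=D(s\|p)$. We change the test channel from block to block, as in Augustin's method [16], and choose it by exponential weights [17].

*The laws $P_j$.* Call $h$ *neutral* if $v_1$ and $v_M$ send the same bit there. At such a history, $P_j$ draws the next output from their common row.

At any other history, relabel inputs and outputs so that $v_1$ sends 0 and $v_M$ sends 1. Say that the round is on *side* 1 if $v_{j+1},\dots,v_M$ all send 1, and on side 0 otherwise. On side $x$, $P_j$ draws the output from $V_x^\theta$, with $\theta$ specified next.

Let $\Lambda_x$ be the product of $V_x^\theta(y_t)/W_x(y_t)$ over the past rounds on side $x$. Let $c_x$ be the sum of $D(V_x^\theta\|W_x)$ over those rounds. Divide time into at most $L=\lceil\sqrt n\rceil$ blocks of length at most $L$. At the start of each block, set
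$$\theta=\frac{e^{\kappa c_1}}{e^{\kappa c_0}+e^{\kappa c_1}},\qquad\kappa=n^{-3/4}.$$

*Both likelihood ratios are small.* In a block of length $L'$, the increments $\Delta c_x$ are $O(L)$. By Lemma 6, they satisfy
$$\theta\,\Delta c_1+(1-\theta)\,\Delta c_0\le L'D_s/2.$$
Hoeffding's lemma shows that $\log(e^{\kappa c_0}+e^{\kappa c_1})$ grows in that block by at most $\kappa L'D_s/2+O(\kappa^2L^2)$. Summing over blocks gives $\max_xc_x\le nD_s/2+O(n^{3/4})$ on every path.

Each $\log\Lambda_x-c_x$ is a martingale with bounded increments. Thus, with $P_j$-probability $1-o(1)$, at time $n$ we have
$$\max\{\Lambda_0,\Lambda_1\}\le e^{nD_s/2+O(n^{3/4})}.\tag{6}$$

*Some index is rarely exposed.* The sequence of values of $\theta$ is determined by the number of rounds on each side in each block. There are at most $(L+1)^{2L}=e^{o(n)}$ such sequences.

For each sequence, form the law that uses the common row at neutral histories and $Q^\theta$ elsewhere. These laws do not depend on $j$. Along the realized sequence, the log-likelihood ratio of $P_j$ to this law has bounded increments with conditional mean at most $C_s$. Hence (5) holds with $R'=C_s$. Fix the index $j$ supplied by Lemma 5.

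*Change of measure.* Until $j$ is exposed, $A/\Lambda_1$ and $B/\Lambda_0$ are $P_j$-supermartingales. There are three cases to check.

- At a neutral history, the common row lies in both faces.
- On side 0, we have $\Phi_j^+=K$, so $A$ is excessive for $V_0^\theta$. Also, $B$ is excessive for $W_0$, and division by $\Lambda_0$ converts $V_0^\theta$ into $W_0$.
- On side 1, $A$ is excessive for $W_1$, and division by $\Lambda_1$ converts $V_1^\theta$ into $W_1$. Since $j$ is not exposed, $\Phi_j^-=\Phi_{j+1}^-=K$, so $B$ is excessive for $V_1^\theta$.

By Markov's inequality, with probability $1-o(1)$ the index $j$ is never exposed, (6) holds, and both supermartingales end at no more than $n$ times their initial values. On such a path,
$$1\le A+B\le O(n^2\varepsilon)\,e^{nD_s/2+O(n^{3/4})}.$$
Therefore $E_{\rm cl}(R)\le D_s/2$. Letting $C_s$ increase to $R$ completes the proof. ∎

## VI. Conclusion

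An obedient sender can ignore feedback, but a strategic sender cannot be made to do so. For sealed-bid auctions without feedback, exact truthfulness costs neither rate nor error exponent on any discrete memoryless channel. With output feedback, truthfulness for all risk attitudes leaves exactly half the sphere-packing exponent on the BSC. On some other channels it confines exponentially small error to an arbitrarily small fraction of the capacity.

Dominance in our schemes is weak, and with exponentially small probability a winner pays more than its value. We make no claim of computational efficiency. We have not determined the closed-loop exponent when only expected payoff matters and payments are arbitrary. We have also not treated the repeated allocations of [1], in which users learn about one another between rounds.

## VII. Appendix

### A. Proof of Lemma 3

Write $v=u_k$. Fix $u\in(v,1)$, a time $t\le n$ and an output sequence. Call a round $i\le t$ *high* if $m_i>u$, *middle* if $v<m_i\le u$, and *low* if $m_i\le v$. A *run* is a maximal interval of non-high rounds in $\{1,\dots,t\}$. A run is *mixed* if it contains both a middle round and a low round.

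**Step 1: there are $o(n)$ mixed runs, uniformly in $v$, $u$, $t$ and the outputs.**

Let $F_i$ be the distribution function of $f_i$. Output 0 maps a value $F\le1/2$ to $2(1-s)F$, and a value $F\ge1/2$ to $1-2s(1-F)$. Output 1 acts symmetrically.

Define $\psi(F)=\log(2F)$ for $F\le1/2$ and $\psi(F)=-\log(2(1-F))$ otherwise. Put $z_i=\psi\circ F_i$. In this coordinate, output 0 acts by
$$T(z)=\begin{cases}z+\nu,&z\le-\nu,\\ -\log\big(2-2(1-s)e^z\big),&-\nu\le z\le0,\\ z+\nu',&z\ge0,\end{cases}$$
where $\nu=\log(2(1-s))$ and $\nu'=-\log(2s)$. Output 1 acts by $z\mapsto-T(-z)$.

The function $T(z)-z$ is continuous and nondecreasing, and it is strictly increasing on $[-\nu,0]$. So distances between points never decrease, and no point moves by more than $\nu'$ in one round. Let $d_i=z_i(u)-z_i(v)$.

Fix an integer $\ell\ge1$. Let $b$ be the odd denominator of $s$, and put $\omega=b^{-\ell}$. Suppose that $i<i'\le i+\ell$ are middle rounds. Since $F_i(m_i)\in\{s,1-s\}$, the number $F_{i'-1}(m_i)$ is an integer multiple of $\omega$. It therefore differs from $F_{i'-1}(m_{i'})=1/2$ by at least $\omega/2$. Both medians lie in $(v,u]$, and $\psi'\ge2$, so $d_{i'-1}\ge\omega$.

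Let $i_*$ be the first time at which $d_i\ge\omega$, or $t$ if there is no such time. The middle rounds up to $i_*$ are more than $\ell$ apart. Hence at most $n/\ell+2$ mixed runs begin by time $i_*+1$.

Each later mixed run is immediately preceded by a high round $i_0>i_*$ and contains a low round $i_1$. Thus
$$z_{i_0-1}(u)<0\le z_{i_1-1}(v).$$
The intervals $[i_0,i_1]$ of different runs are disjoint.

Follow the point whose $z$-coordinate is midway between those of $v$ and $u$ at time $i_*$. It stays at distance at least $\omega/2$ from both. During each interval $[i_0,i_1]$, it passes from $[-\nu,0)$ to $[0,\infty)$ in some round. In that round, $d$ increases by at least
$$c=\min_{z\in[-\nu,0]}\big[T(z+\omega/2)-T(z-\omega/2)-\omega\big]>0 .$$
During the $l$-th such interval, $z(v)$ must therefore rise by at least $(l-1)c$. This takes at least $(l-1)c/\nu'$ rounds, so there are $O_\ell(\sqrt n)$ such intervals.

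The number of mixed runs is thus at most $n/\ell+O_\ell(\sqrt n)$. Since $\ell$ is arbitrary, Step 1 follows.

**Step 2: domination by $e^{o(n)}$ martingales.**

Let $g_i=V_0(y_i)/W_0(y_i)$ if $m_i>v$, and $g_i=1$ otherwise. Then $\beta_t(u)$ is the product of $g_i$ over the high rounds.

Consider a run that consists only of middle rounds and is followed by a high round. Suppose it has $n_1$ ones and $n_0$ zeros. During the run, $1-F(u)$ rises from at most $1/2$ to more than $1/2$. Therefore
$$(2(1-s))^{n_1}(2s)^{n_0}>1,$$
which forces $n_1>n_0$. The product of $g_i$ over the run is then
$$\Big(\frac sp\Big)^{n_1}\Big(\frac{1-s}{\bar p}\Big)^{n_0}\ge\Big(\frac{s(1-s)}{p\bar p}\Big)^{n_0}\ge1 .$$
Over a run consisting only of low rounds, the product is one.

Obtain a set $S$ from $\{1,\dots,t\}$ by deleting the mixed runs and any run that ends at $t$. We have shown that $\beta_t(u)\le\prod_{i\in S}g_i$.

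By Step 1, $S$ is a union of $o(n)$ intervals, so it belongs to a fixed family of $e^{o(n)}$ subsets of $\{1,\dots,n\}$. For each fixed subset, $\mathbf E_k\prod_{i\in S}g_i=1$, because $\sigma_k$ sends 0 whenever $m_i>v$. Summing over the family proves the lemma. ∎

### B. Proof of Lemma 6

Write $\varphi(e)=D(e\|p)$. Let $e_1$ and $e_0$ be the largest numbers in $[p,\bar p]$ such that
$$\theta\varphi(e_1)\le\varphi(s)/2,\qquad(1-\theta)\varphi(e_0)\le\varphi(s)/2.$$
Let $V_x^\theta$ flip the input $x$ with probability $e_x$.

If $e_0+e_1\ge1$, decrease the two numbers within $[p,\bar p]$ until their sum is one. The two rows are then equal, and we take $Q^\theta$ to be that row.

Otherwise, both constraints hold with equality, so
$$\frac1{\varphi(e_0)}+\frac1{\varphi(e_1)}=\frac2{\varphi(s)}.\tag{7}$$
It suffices to show that $V^\theta$ has capacity at most $C_s$. Its capacity-achieving output law can then serve as $Q^\theta$, since the divergence of each row from that law is at most the capacity [9].

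Let $\sigma(z)=1/(1+e^{-z})$ and $z_p=\sigma^{-1}(p)$. On $z>z_p$, the function $\varphi(\sigma(z))$ has the log-concave derivative $(z-z_p)\sigma'(z)$, and it vanishes at $z_p$. It is therefore log-concave, and its reciprocal is convex and decreasing. By (7),
$$\sigma^{-1}(e_0)+\sigma^{-1}(e_1)\ge2\sigma^{-1}(s).$$
Consequently, $V_x^\theta(1)=\sigma(t_x)$, where $t_0=c-L$ and $t_1=c+L$ for some real $c$ and some $L$ with $0<L\le\log((1-s)/s)$.

For fixed $L$, we show that the capacity is largest at $c=0$. At $c=0$ the channel is a BSC with crossover probability in $[s,1/2)$, so this will finish the proof. By symmetry, take $c\ge0$.

Let $\pi$ be the unique optimal probability of input 1, and let $\sigma(t)$ be the resulting probability of output 1. Then $t$ equalizes $D(\sigma(t_0)\|\sigma(t))$ and $D(\sigma(t_1)\|\sigma(t))$. We have
$$D(\sigma(c\pm L)\|\sigma(c))=\int_0^Lz\,\sigma'(c\pm z)\,dz,\qquad \sigma'(c+z)\le\sigma'(c-z).$$
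It follows that $t\le c$. Hence $l_1=(t_1-t)/2$ is at least $l_0=(t-t_0)/2$.

By the envelope theorem, the derivative of the capacity with respect to $c$ is
$$\pi\sigma'(t_1)(t_1-t)-(1-\pi)\sigma'(t_0)(t-t_0).$$
Now use $\pi(\sigma(t_1)-\sigma(t))=(1-\pi)(\sigma(t)-\sigma(t_0))$, together with
$$\sigma(b)-\sigma(a)=\frac{\sinh((b-a)/2)}{2\cosh(a/2)\cosh(b/2)} .$$
These show that the derivative is a positive multiple of
$$\frac{l_1}{\sinh l_1\,\cosh(t_1/2)}-\frac{l_0}{\sinh l_0\,\cosh(t_0/2)} .$$
This is nonpositive, because $l_1\ge l_0$ and $|t_1|\ge|t_0|$. ∎

## References

[1] D. Palguna, D. J. Love, and I. Pollak, "Secondary spectrum auctions for markets with communication constraints," arXiv:1412.7250, 2014.

[2] M. Horstein, "Sequential transmission using noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 9, pp. 136–143, 1963.

[3] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

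[4] L. Blumrosen, N. Nisan, and I. Segal, "Auctions with severely bounded communication," *J. Artificial Intelligence Research*, vol. 28, pp. 233–266, 2007.

[5] P. Hernández and B. von Stengel, "Nash codes for noisy channels," arXiv:1202.1547, 2012.

[6] A. S. Vora and A. A. Kulkarni, "Shannon meets Myerson: Information extraction from a strategic sender," arXiv:2006.10641, 2020.

[7] F. Pourbabaee and F. Echenique, "Binary mechanisms under privacy-preserving noise," arXiv:2301.06967, 2023.

[8] M. Hoefer, T. Kesselheim, and B. Vöcking, "Truthfulness and stochastic dominance with monetary transfers," in *Proc. ACM Conf. Electronic Commerce*, 2013.

[9] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[10] R. Ahlswede, "Elimination of correlation in random codes for arbitrarily varying channels," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, 1978.

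[11] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *J. Amer. Statist. Assoc.*, vol. 60, 1965.

[12] M. V. Burnashev and K. Sh. Zigangirov, "An interval estimation problem for controlled observations," *Probl. Inf. Transm.*, vol. 10, 1974.

[13] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2007.

[14] L. Gretta and E. Price, "Sharp noisy binary search with monotonic probabilities," arXiv:2311.00840, 2023.

[15] S. Bates, M. I. Jordan, M. Sklar, and J. A. Soloff, "Principal-agent hypothesis testing," arXiv:2205.06812, 2022.

[16] B. Nakiboğlu, "The sphere packing bound for DSPCs with feedback à la Augustin," *IEEE Trans. Commun.*, vol. 67, 2019.

[17] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. System Sci.*, vol. 55, 1997.
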